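# A Short Proof of the Rates of Convergence for Frontier Estimation with Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kneip and Simar estimate a production frontier from a panel of $N$ firms and $T$ periods by the maximum of $N$ individual regression estimates. Their main theorem gives the rate $T^{-2/(d+4)}\log N+N^{-1}$ for kernel estimates with $d$ inputs and the rate $T^{-1/2}\log N+N^{-1}$ for least squares in a linear model. We derive both rates from one elementary inequality for weighted means. No separate bound is needed for a bias, a random denominator or a design matrix. The theorem was stated under technical conditions that its authors do not list. We assume that enough firms lie near the frontier and, for kernel estimates, that the input densities are locally Lipschitz and the derivatives of the production functions have Gaussian-type tails. For nonnegative kernels, $N$ and $T$ are unrestricted. Signed kernels require $\log N\le c_0T^{4/(d+4)}$ and least squares requires $\log N\le c_0T$, for some constant $c_0>0$. Examples show that none of these conditions can simply be dropped. Whenever the original bounds tend to zero, the proof also replaces $\log N$ by $\sqrt{\log N}$.

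## 1 Introduction

In the stochastic frontier models introduced by Aigner, Lovell and Schmidt (1977), an observed output departs from the frontier because of both inefficiency and noise. Repeated observations of each firm help to separate the two. Schmidt and Sickles (1984) used this idea in a linear model with firm effects, and Park and Simar (1994) obtained a rate of convergence for the resulting estimate of the frontier level.

Kneip and Simar (1996), hereafter KS, let every firm have its own random production function. They estimate these functions one at a time and take the maximum. Their Theorem 2, the central result for this general model, gives the rate at which the maximum approaches the frontier. We use the numbering of their August 1995 version, which refers to a separate manuscript for the proofs and for some technical conditions. We have not seen that manuscript or the full text of the journal version. The technical conditions below are therefore our own formulation, and we compare our proof with the standard methods for such problems.

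The difficulty is that $N$ estimates must be accurate simultaneously, which calls for an exponential inequality for each of them. For a kernel estimate, the usual method bounds the noise sum, the bias sum and the random denominator separately, and then intersects the three events. Bettinger, Portier and Saumard (2025) give a recent treatment of this kind for local averages of Lipschitz functions. For least squares, the usual method first bounds the smallest eigenvalue of the design matrix, using for instance the matrix Chernoff inequality of Tropp (2012) or the lower tail bounds of Mourtada (2019).

The aim of this paper is to remove these steps. Both estimates are weighted means, and a large error in a weighted mean forces one of two sums to be nonnegative. The same sums also detect a denominator that is zero or negative. One application of Markov's inequality thus handles noise, bias and denominator together. For least squares, the eigenvalue bound is replaced by a count of the inputs in the orthants around the point of interest.

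The ingredients are classical. Reducing a deviation to the sign of an estimating equation is familiar from Huber (1964), and the exponential form of Markov's inequality is that of Chernoff (1952). Large deviations of kernel regression estimates have been studied by exponential moments in Louani (1999) and in Mokkadem, Pelletier and Thiam (2007); as we recall it, the former also rewrites the ratio as the sign of a sum. The least squares weights are those of Frisch and Waugh (1933). The orthant count is an instance of the argument behind one-sided Chebyshev inequalities (see Marshall and Olkin (1960)). Splitting the frontier error into an estimation part and an extreme value part is standard. Our contribution is to combine these devices into a short, self-contained proof.

Section 2 describes the model and states the theorem. Section 3 contains the whole proof. Section 4, which the proof does not use, illustrates the role of the conditions. The firm effect and efficiency results of KS (their Theorems 3 to 5) are not treated here.

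## 2 The general model

### 2.1 The model

We observe $(x_{it},y_{it})$, where
$$y_{it}=h_i(x_{it})+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{2.1}$$
The inputs belong to a compact interval $D\subset\mathbb R^d$, and an interior point $x$ of $D$ is fixed throughout. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and on $x$, but not on $i$, $N$, $T$ or the realization of $h_i$. The assumptions of KS are the following.

**General Setup.**

(i) The $h_i$ are i.i.d. random functions with twice continuously differentiable realizations.

(ii) For each $z\in D$, the variable $h_i(z)$ has a density $\phi_z$, and the frontier $f(z)=\sup\{y:\phi_z(y)>0\}$ is finite.

(iii) The $\epsilon_{it}$ are i.i.d. with mean zero, and $E\exp(\gamma\epsilon_{it}^2)<\infty$ for some $\gamma>0$.

(iv) The $x_{it}$ are independent. Their densities $\rho_{it}$ are at least $c$ on $D$ and vanish elsewhere.

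(v) The functions, the errors and the inputs are independent.

Write $\bar\rho_i=T^{-1}\sum_t\rho_{it}$, and let $U\subset D$ be some closed ball centered at $x$.

**Technical conditions.**

(T1) For all small $\delta>0$, we have $P(h_1(x)>f(x)-\delta)\ge c\delta$.

(T2) For all $z\in U$, we have $|\bar\rho_i(z)-\bar\rho_i(x)|\le C|z-x|$.

(T3) The variables $L_i=1+\sup_U(|\nabla h_i|+\|\nabla^2h_i\|)$ satisfy $E\exp(\gamma L_i^2)<\infty$ for some $\gamma>0$.

Condition (T1) holds if $\phi_x$ is bounded away from zero just below $f(x)$. Conditions (T2) and (T3) are used only for the kernel estimator. They hold if, near $x$, the $\rho_{it}$ have a common Lipschitz constant and the first two derivatives of the $h_i$ have a common bound.

### 2.2 Estimation of $h_i(x)$

Let $K$ be a bounded function that vanishes outside $[-1,1]^d$, with $\int K(z)\,dz=1$ and $\int zK(z)\,dz=0$. It may take negative values. Put
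$$b=T^{-1/(d+4)},\qquad\text{so that}\qquad Tb^d=b^{-4},$$
and take bandwidths with $cb\le b_j\le Cb$ for $j=1,\dots,d$. The Nadaraya-Watson estimator is
$$\hat h_i^{(1)}(x)=\frac{\sum_tk(x_{it})\,y_{it}}{\sum_tk(x_{it})},\qquad k(z)=K\Big(\frac{x_1-z_1}{b_1},\dots,\frac{x_d-z_d}{b_d}\Big).$$

In the *linear model*, each $h_i$ is an affine function with its own coefficients. We then write $\hat h_i^{(2)}(x)$ for the value at $x$ of the affine least squares fit to the data of firm $i$.

### 2.3 Frontier estimation

The estimators of the frontier are
$$\hat f^{(m)}(x)=\max_{i\le N}\hat h_i^{(m)}(x),\qquad m=1,2.$$
A firm whose estimate is undefined is omitted from the maximum.

**Theorem 1** *Assume the General Setup and (T1). There is a constant $c_0>0$ for which the following statements hold as $N$ and $T\to\infty$.*

*(a) Assume (T2) and (T3). If $K\ge0$, or if $\log N\le c_0T^{4/(d+4)}$, then*
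$$|\hat f^{(1)}(x)-f(x)|=\mathcal O_p\big(T^{-\frac2{d+4}}\log N+N^{-1}\big). \tag{2.2}$$
*When $\log N\le c_0T^{4/(d+4)}$, we have more precisely*
$$|\hat f^{(1)}(x)-f(x)|=\mathcal O_p\big(T^{-\frac2{d+4}}\sqrt{\log N}+T^{-\frac3{d+4}}\log N+N^{-1}\big). \tag{2.3}$$

*(b) If the linear model holds and $\log N\le c_0T$, then*
$$|\hat f^{(2)}(x)-f(x)|=\mathcal O_p\big(T^{-\frac12}\sqrt{\log N}+N^{-1}\big). \tag{2.4}$$

The bound (2.2) is Theorem 2(a) of KS, and (2.4) implies their Theorem 2(b). In discussing the theorem, KS require $T^{-2/(d+4)}\log N$, respectively $T^{-1/2}\log N$, to be small. Our restrictions on $N$ hold automatically for large $T$ whenever these quantities are merely bounded, and the second term of (2.3) is then absorbed by the first. Section 4.2 shows that the bounds of KS are false for signed kernels and for least squares if $N$ is left entirely free.

## 3 Rates of convergence

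In Sections 3.1 to 3.3 we consider a single firm and drop the index $i$. We condition on its production function $h$, and we put $g(z)=h(z)-h(x)$.

We use two elementary facts. First, there is a constant $\tau>0$ such that
$$Ee^{s\epsilon_t}\le e^{\tau s^2}\qquad\text{for all real }s. \tag{3.1}$$
This is the usual sub-Gaussian consequence of (iii) (Vershynin (2018), Proposition 2.5.2). To check it, let $B=Ee^{\gamma\epsilon_t^2}$. For $s^2\le\gamma$, the inequality $e^v\le v+e^{v^2}$ and Jensen's inequality give the bound $B^{s^2/\gamma}$. For $s^2>\gamma$, the inequality $s\epsilon_t\le\gamma\epsilon_t^2+s^2/(4\gamma)$ gives the bound $(Be^{1/4})^{s^2/\gamma}$.

Second, independence of the inputs and $1+v\le e^v$ give, for any bounded function $\psi$,
$$E\exp\sum_t\psi(x_t)=\prod_t\Big(1+\int(e^\psi-1)\rho_t\Big)\le\exp\Big(T\int(e^\psi-1)\bar\rho\Big). \tag{3.2}$$

### 3.1 Weighted means

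Let $a_1,\dots,a_T$ be weights of arbitrary sign that depend only on the inputs. For $\lambda>0$, let $F(\lambda)$ be the event that
$$\sum_ta_t\le0\qquad\text{or}\qquad\Big|\frac{\sum_ta_ty_t}{\sum_ta_t}-h(x)\Big|\ge\lambda .$$

**Lemma 1** *For every $s>0$,*
$$P(F(\lambda))\le\sum_{\pm}E\exp\sum_t\Big(sa_t\big(\pm g(x_t)-\lambda\big)+\tau s^2a_t^2\Big).$$

**Proof.** Put $Z_\pm=\sum_ta_t\big(\pm(y_t-h(x))-\lambda\big)$. If $Z_+$ and $Z_-$ are both negative, then
$$\Big|\sum_ta_t(y_t-h(x))\Big|<\lambda\sum_ta_t .$$
This forces $\sum_ta_t>0$, and dividing by $\sum_t a_t$ shows that $F(\lambda)$ does not occur. The indicator of $F(\lambda)$ is therefore at most $e^{sZ_+}+e^{sZ_-}$. Substitute $y_t-h(x)=g(x_t)+\epsilon_t$, and integrate out the errors by (3.1). ∎

### 3.2 Kernel estimates

Here $a_t=k(x_t)$, so that the weighted mean is $\hat h^{(1)}(x)$.

**Lemma 2** *Assume (T2). There are constants $M$ and $T_0$, not depending on $h$, such that for $T\ge T_0$ and $0<u\le b^{-4}/(4M^2)$,*
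$$P(F(\lambda))\le2e^{-u},\qquad\text{where }\lambda=Mb^2\big(L+(1+bL)\sqrt u\,\big).$$

**Proof.** The function $k$ vanishes outside the window $V=\prod_j[x_j-b_j,\,x_j+b_j]$, which lies in $U$ for large $T$. Since $\bar\rho$ is a density, (T2) implies $\bar\rho\le C$ on $U$. For $z\in V$, Taylor's formula and (T2) give
$$|g(z)|\le CLb,\qquad |\bar\rho(z)-\bar\rho(x)|\le Cb,\qquad|g(z)\bar\rho(z)-\bar\rho(x)\nabla h(x)'(z-x)|\le CLb^2 .$$
Since $\int k=\prod_jb_j$, $\int(z-x)k(z)\,dz=0$ and $\bar\rho(x)\ge c$, it follows for large $T$ that
$$\int k\bar\rho\ge cb^d,\qquad\Big|\int kg\bar\rho\Big|\le CLb^{d+2},\qquad\int_V\bar\rho\le Cb^d. \tag{3.3}$$

Put $\kappa=1+bL$, $w=b^2\sqrt u$ and $s=w/\kappa$, so that
$$\lambda=M(Lb^2+\kappa w),\qquad s\lambda=M(sLb^2+w^2).$$
The constant $M\ge1$ will be chosen below. We have $w\le1/(2M)$ by assumption and $b\le1/(2M)$ for large $T$. Hence $\lambda\le M\kappa(b+w)\le\kappa$.

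The exponent in Lemma 1 is $\sum_t\psi(x_t)$, where $\psi=sk(\pm g-\lambda)+\tau s^2k^2$. On $V$, the first term of $\psi$ is at most $Cs\kappa=Cw$ in absolute value, and the second is at most $Cw^2$. Since $w\le1$, we have $e^\psi-1\le\psi+C\psi^2$, and so
$$e^\psi-1\le sk(\pm g-\lambda)+Cw^2\mathbf 1_V .$$
Integrating against $\bar\rho$ and using (3.3), we obtain
$$\int(e^\psi-1)\bar\rho\le b^d\big(C(sLb^2+w^2)-cs\lambda\big)=-(cM-C)\,b^d\,(sLb^2+w^2).$$
Neither $c$ nor $C$ depends on $M$, so we may choose $M$ with $cM-C\ge1$. By (3.2), each of the two terms in Lemma 1 is then at most $\exp(-Tb^dw^2)=e^{-u}$. ∎

### 3.3 Parametric estimates

Put $\xi_t=x_t-x$. Let $a_t=1-\eta'\xi_t$ be the residuals from the least squares regression of the constant $1$ on the $\xi_t$. The normal equations give
$$\sum_ta_t\xi_t=0,\qquad\text{and hence}\qquad\sum_ta_t=\sum_ta_t^2=:A. \tag{3.4}$$
Write the least squares fit of $y_t$ as $\hat h^{(2)}(x)+\hat\beta'\xi_t$. Its residuals are orthogonal to $(1)_t$ and to $(\xi_t)_t$, hence to $(a_t)_t$. By (3.4), this says that $\sum_ta_t(y_t-\hat h^{(2)}(x))=0$. So $\hat h^{(2)}(x)$ is the weighted mean with weights $a_t$ whenever $A>0$.

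**Lemma 3** *In the linear model there is a constant $c_1>0$ such that, for $0<u\le c_1T$,*
$$P(F(\lambda))\le2^{d+1}e^{-u},\qquad\text{where }\lambda=\sqrt{u/(c_1T)}.$$

**Proof.** Since $g(x_t)$ is a linear function of $\xi_t$, (3.4) gives $\sum_ta_tg(x_t)=0$. Lemma 1 with $s=\lambda/(2\tau)$ therefore reads
$$P(F(\lambda))\le2E\exp\big(-\lambda^2A/(4\tau)\big).$$

Let $Q$ range over the $2^d$ closed orthants with vertex $x$, and let $n_Q$ be the number of inputs in $Q$. Whatever $\eta$ is, we have $\eta'(z-x)\le0$ on one of these orthants. Every input in that orthant has $a_t\ge1$, so $A\ge\min_Qn_Q$. Applying (3.2) with $\psi=-\lambda^2\mathbf 1_Q/(4\tau)$, we get
$$P(F(\lambda))\le2\sum_QE\,e^{-\lambda^2n_Q/(4\tau)}\le2\sum_Q\exp\Big(-T\big(1-e^{-\lambda^2/(4\tau)}\big)\int_Q\bar\rho\Big).$$
Because $x$ is interior to $D$, (iv) gives $\int_Q\bar\rho\ge c$. Also $1-e^{-\lambda^2/(4\tau)}\ge c\lambda^2$ for $\lambda\le1$. The last sum is thus at most $2^d\exp(-c_1T\lambda^2)$ for a suitable constant $c_1$. ∎

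### 3.4 Proof of Theorem 1

Almost surely $h_i(x)\le f(x)$ for all $i$. When all the individual estimates are defined, we therefore have
$$|\hat f^{(m)}(x)-f(x)|\le\max_i|\hat h_i^{(m)}(x)-h_i(x)|+\Big(f(x)-\max_ih_i(x)\Big). \tag{3.5}$$
Fix $v>0$. By (T1), for large $N$ the last term exceeds $v/N$ with probability at most $(1-cv/N)^N\le e^{-cv}$. It is thus $\mathcal O_p(N^{-1})$.

For the first term, let $c_0=\min\{1/(8M^2),\,c_1/2\}$ and take $u=2\log N$ in Lemma 2 or Lemma 3. This is allowed if $\log N\le c_0b^{-4}$, respectively $\log N\le c_0T$. Sum over the firms. Outside an event of probability at most $2^{d+1}/N$, all the estimates are defined and, in the respective cases,
$$\max_i|\hat h_i^{(1)}(x)-h_i(x)|\le Mb^2\big(L^*+(1+bL^*)\sqrt{2\log N}\,\big), \tag{3.6}$$
$$\max_i|\hat h_i^{(2)}(x)-h_i(x)|\le\sqrt{2\log N/(c_1T)},$$
where $L^*=\max_{i\le N}L_i$. The second bound proves (2.4). By (T3), Markov's inequality and a union bound, $L^*=\mathcal O_p(\sqrt{\log N})$. So (3.6) proves (2.3), and with it (2.2) for $\log N\le c_0b^{-4}$.

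It remains to prove (2.2) when $K\ge0$ and $\log N>c_0b^{-4}$. In this range $\sqrt{\log N}\le Cb^2\log N$, so it suffices to show that the error is $\mathcal O_p(\sqrt{\log N})$. We also have $\log T\le C\log N$. By (iii) and a union bound, it follows that
$$\max_{i,t}|\epsilon_{it}|=\mathcal O_p\big(\sqrt{\log NT}\big)=\mathcal O_p\big(\sqrt{\log N}\big).$$
Every estimate that is defined is a convex combination of outputs whose inputs lie in $V$. Hence
$$\hat f^{(1)}(x)\le f(x)+CbL^*+\max_{i,t}|\epsilon_{it}|=f(x)+\mathcal O_p\big(\sqrt{\log N}\big).$$
In the other direction, Lemma 2 with $u=b^{-2}$ shows that $\hat h_1^{(1)}(x)$ is defined with probability tending to one and converges in probability to $h_1(x)$. Since $\hat f^{(1)}(x)\ge\hat h_1^{(1)}(x)$, the proof is complete. ∎

**Remark 1** If $T^{-2/(d+4)}\log N$ is bounded, (2.2) remains true when (T3) is weakened to $E\exp(\gamma L_i)<\infty$. Indeed, we then have $L^*=\mathcal O_p(\log N)$, and the right side of (3.6) is $\mathcal O_p\big(b^2\log N\,(1+\sqrt{b^2\log N}\,)\big)$.

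**Remark 2** With $u$ fixed, Lemmas 2 and 3 give the rates $T^{-2/(d+4)}$, under (T2), and $T^{-1/2}$, in the linear model, for an individual firm. These are the rates in Theorem 1 of KS.

## 4 Illustration of the conditions

In the following examples $d=1$, $D=[-1,1]$, $x=0$ and $b_1=b$. Unless we say otherwise, the inputs are uniform on $D$, the kernel equals $1/2$ on $[-1,1]$, and $h_i\equiv\alpha_i$ with $\alpha_i$ uniform on $[0,1]$. The General Setup always holds, and $f(0)=1$.

### 4.1 The technical conditions

Take $\epsilon_{it}=0$. Each example violates exactly one of the three conditions.

*Without (T1).* Give $\alpha_i$ the density $2(1-a)$ on $[0,1]$, and let $T=N^3$. Both frontier estimates are at most $\max_i\alpha_i$, whose distance from $1$ is of exact order $N^{-1/2}$. The bounds of KS would give $N^{-1}$.

*Without (T2).* Let $h_i(z)=\alpha_i+z$ and $N=T$. Let the input density equal $1/4$ on $[-1,0)$ and $3/4$ on $[0,1]$. The firm with the largest $\alpha_i$ has $\alpha_i=1-\mathcal O_p(N^{-1})$, and the mean of its inputs in the window is $b/4+o_p(b)$. Hence $\hat f^{(1)}(0)-1\ge b/4+o_p(b)$, which contradicts (2.2).

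*Without (T3).* Let $h_i(z)=\alpha_i+1-\exp(-R_iz^2)$ and $N=T$, where $R_i$ is independent of $\alpha_i$ and $P(R_i>r)=1/r$ for $r\ge1$. With probability tending to one, some firm has $\alpha_i>0.9$ and $R_i>b^{-2}$. By the law of large numbers, the estimate for the first such firm is at least
$$0.9+\int_0^1(1-e^{-z^2})\,dz+o_p(1).$$
The integral exceeds $0.25$, so $\hat f^{(1)}(0)$ is not even consistent.

### 4.2 The role of $N$ and of $T$

Now let the errors be standard normal. Given the inputs, the error of a weighted mean is then centered normal, and it exceeds its standard deviation with probability greater than $0.15$.

*Least squares.* Take $N=4^T$ and $\rho_{it}=\frac14+\frac i2\mathbf 1_{[1-1/i,\,1]}$ on $D$. With probability at least $2^{-T}$, a firm with $i>N/2$ has all its inputs in $[1-2/N,1]$. In that case $A\le\sum_t(1-x_{it})^2\le4T/N^2$, so its error has standard deviation $A^{-1/2}\ge N/(2\sqrt T)$. The firms are independent and $N2^{-T}\to\infty$. Therefore
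$$P\big(\hat f^{(2)}(0)\ge N/(2\sqrt T)\big)\to1,$$
whereas $T^{-1/2}\log N$ is of order $\sqrt T$. The range $\log N\le c_0T$ in part (b) is thus the largest possible, apart from the value of $c_0$.

*Signed kernels.* Take $K(z)=(9-15z^2)/8$ on $[-1,1]$, and fix $T\ge2$. With positive probability, exactly two inputs of a firm fall in the window. Their weights $(a,a')$ then have a density bounded away from zero near $(1/2,-1/2)$. For large $N$, the event $\{a\ge1/4,\ 0<a+a'<N^{-1/2}\}$ therefore has probability at least $c_TN^{-1/2}$, with $c_T>0$. On this event the error has standard deviation at least $\sqrt N/4$. Consequently $P(\hat f^{(1)}(0)\ge\sqrt N/4)\to1$ as $N\to\infty$, and (2.2) fails if $N$ grows fast enough with $T$.

## 5 Conclusions

Under conditions (T1) to (T3), and in the ranges of $N$ and $T$ given in Theorem 1, both frontier rates of Kneip and Simar follow from a single inequality for weighted means. The kernel case adds one Taylor expansion, and the linear case adds one count of points in orthants. The examples show that some conditions of this kind are unavoidable. Where the original bounds are informative, the price of estimating $N$ firms at once is at most a factor $\sqrt{\log N}$.
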